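\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathfrak{A}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\Tr}{\mathfrak{T}}
\newcommand{\Trr}{\mathfrak{T}^{\circ}}
\newcommand{\Pa}{\mathfrak{P}}
\newcommand{\MLMS}{\ensuremath{\mathbf{MLMS}}}
\newcommand{\MLMSF}{\ensuremath{\mathbf{MLMS}^{\approx,f}}}
\newcommand{\NP}{\textnormal{NP}}
\newcommand{\PSPACE}{\textnormal{PSPACE}}
\newcommand{\NEXP}{\textnormal{NEXPTIME}}
\newcommand{\NEEXP}{\textnormal{2NEXPTIME}}
\newcommand{\Ser}{\mathsf{Ser}}
\newcommand{\far}[1]{\lceil #1\rceil}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

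\title{The Complexity of the Logic of Mention-Some\\ over Horn Classes of Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic of mention-some is the fragment of first-order modal logic in which quantifiers occur only in the bundle $\exists x\Box$. Wang showed that its equality-free part is \PSPACE-complete over all frames and undecidable over S5 frames, and conjectured that the decision method extends to equality. We determine the complexity of satisfiability, with equality and non-rigid function symbols, over every non-empty class of frames defined by a fixed finite set of universal Horn clauses. With increasing domains the problem is complete for \NP, \PSPACE, \NEXP, \NEEXP\ or $\Pi^0_1$. Which case holds depends only on three test frames and on whether the class has bounded depth. With constant domains we classify all such classes of unbounded depth. In particular, equality keeps the logic in \PSPACE\ over all frames, reflexivity alone makes it \NEXP-complete, and K, D and T are the only decidable cases in the modal cube.
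\end{abstract}

\section{Introduction}

To know where one can buy a newspaper is to know, of some place, that newspapers are sold there. Many uses of \emph{knowing how}, \emph{knowing why} and \emph{knowing who} have this form $\exists x\Box\phi$. Wang \cite{Wang17} made the combination $\exists x\Box$ the only binder of a predicate language, called \MLMS. Although neither variables nor arities are restricted, satisfiability of \MLMS\ over increasing domain models is \PSPACE-complete. However, that theorem puts no condition on the accessibility relation, whereas a logic of knowledge needs at least reflexivity. Over equivalence relations the same paper proves undecidability. It leaves open the other frame classes and the addition of constants and function symbols, and it conjectures that its tableau method can handle equality.

Later work on the decision problem has mostly varied the bundle. Padmanabha, Ramanujam and Wang \cite{PRW18} proved the \PSPACE\ bound for \MLMS\ with constant domains, and showed that the bundle $\forall x\Box$ is undecidable there. Liu, Padmanabha, Ramanujam and Wang \cite{LPRW23} studied all combinations of the four basic bundles, and Joshi and Padmanabha \cite{JP25} settled the combination left open for increasing domains. These decidability results concern arbitrary frames and languages without equality or function symbols. Completeness theorems for \MLMS\ are given in \cite{XWang23}. We know of no earlier complexity result for \MLMS\ under a frame condition other than S5.

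In this paper we keep the bundle and vary the frames. We treat every class defined by finitely many universal Horn clauses, such as reflexivity, transitivity, symmetry, Euclideanness or functionality. Our results are the following.
\begin{itemize}
\item With increasing domains, satisfiability over any fixed non-empty Horn class is complete for one of \NP, \PSPACE, \NEXP, \NEEXP\ and $\Pi^0_1$, and a simple criterion tells which. With constant domains, every Horn class of unbounded depth gives \PSPACE, \NEXP\ or $\Pi^0_1$ (Theorem~\ref{thm.main}). Both results of \cite{Wang17} on satisfiability are instances.
\item The upper bounds allow equality and non-rigid function symbols, and the lower bounds use neither. The case of all frames confirms the conjecture of \cite{Wang17}.
\item Over reflexive frames the logic is \NEXP-complete. Each of transitivity, symmetry and Euclideanness makes it undecidable by itself. This settles all fifteen frame classes of the modal cube, for both kinds of domains (Corollary~\ref{cor.cube}).
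\end{itemize}
We do not classify the classes of bounded depth under constant domains. Section~\ref{sec.future} shows that both decidable and undecidable cases occur among them.

The corresponding question for propositional modal logic is well understood. For equality-free Horn conditions, Hemaspaandra and Schnoor \cite{HS08} proved that satisfiability is in \NP\ or \PSPACE-hard, and Michaliszyn and Otop \cite{MO12} proved that it is always decidable. From these papers we take the idea of testing a Horn condition on trees and reflexive trees and transferring the outcome along homomorphisms. The dividing lines for \MLMS\ are different. For example, functional frames make propositional modal logic easier, but they raise \MLMS\ to \NEEXP\ with increasing domains and make it undecidable with constant domains.

Section~\ref{sec.ls} fixes the definitions and states the main theorem, and Section~\ref{sec.horn} analyses Horn classes. Sections~\ref{sec.upper} and~\ref{sec.lower} prove the upper and lower bounds in the decidable cases. Section~\ref{sec.undec} proves undecidability and draws the consequences for epistemic logics.

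\section{Syntax and Semantics}\label{sec.ls}

We have countably many variables, and countably many predicate and function symbols of each arity $k\geq 0$. Terms $t$ are built from variables and function symbols.

\begin{definition}[Language \MLMSF]
$$\phi::=\top\mid t\approx t\mid Pt_1\dots t_k\mid\neg\phi\mid(\phi\land\phi)\mid\exists x\Box\phi.$$
\MLMS\ is the fragment without $\approx$ and without function symbols.
\end{definition}

The bundle $\exists x\Box$ is written $\Box^x$ in \cite{Wang17}. Its dual is $\forall x\Diamond\phi:=\neg\exists x\Box\neg\phi$. Taking $x$ not free in $\phi$ gives $\Box\phi$ and $\Diamond\phi$, and we write $\Box^k$ and $\Diamond^k$ for their $k$-fold iterations. The length $|\phi|$ is the number of symbols in $\phi$. With a linear increase in length, every formula can be put in \emph{positive normal form} (PNF), built from literals by $\land$, $\lor$, $\exists x\Box$ and $\forall x\Diamond$.

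\begin{definition}
A \emph{frame} is a pair $(W,R)$ with $W\neq\emptyset$ and $R\subseteq W\times W$. An (\emph{increasing domain}) \emph{model} $\M$ on it assigns to each $w\in W$ a first-order structure $\A_w$ with non-empty domain $D_w$, such that $wRv$ implies $D_w\subseteq D_v$. It has a \emph{constant domain} if all $D_w$ coincide. At $w$ we evaluate formulas whose free variables have been replaced by parameters from $D_w$. Atoms are evaluated in $\A_w$, with $\approx$ as identity, the Boolean clauses are the usual ones, and
$$\M,w\vDash\exists x\Box\phi\quad\Leftrightarrow\quad\text{there is $a\in D_w$ such that $\M,v\vDash\phi[a/x]$ whenever $wRv$.}$$
A formula $\phi(\bar x)$ is \emph{satisfiable over} a class $\C$ of frames if $\M,w\vDash\phi[\bar a]$ for some model $\M$ on a frame in $\C$, some $w$ and some $\bar a$ in $D_w$.
\end{definition}

Function symbols and constants are thus non-rigid. Free variables can serve as rigid constants.

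\begin{example}
Over all frames, the same \MLMS-formulas are satisfiable with increasing and with constant domains \cite{PRW18}. This fails with equality. The formula
$\forall x\Diamond(x\approx y)\land\Box\Diamond\top\land\Diamond\exists z\Box\neg(z\approx y)$
is satisfiable, but only if a one-element domain grows.
\end{example}

A \emph{walk of length $L$} is a sequence $w_0Rw_1R\cdots Rw_L$, repetitions allowed. We write $R^k(w)$ for the set of endpoints of walks of length $k$ from $w$. The formula
$$\Ser_N:=\bigwedge_{k\leq N}\Box^k\Diamond\top$$
holds at $w$ iff all worlds in $R^k(w)$, for $k\leq N$, have successors. Subframes are always induced subframes, and homomorphisms are maps that preserve $R$.

\begin{definition}
A \emph{Horn clause} is the universal closure of an implication whose \emph{body} is a possibly empty conjunction of atoms $uRv$ and $u=v$, and whose \emph{head} is such an atom or $\bot$. A \emph{Horn class} is a non-empty class consisting of all frames that satisfy some finite set of Horn clauses. It has \emph{bounded depth} if, for some $h$, none of its frames has a walk of length greater than $h$.
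\end{definition}

Horn classes are closed under isomorphisms, subframes and direct products. We use three test frames:
\begin{itemize}
\item the \emph{tree} $\Tr$ of finite sequences of natural numbers, in which a node sees its children;
\item the \emph{reflexive tree} $\Trr$, in which a node sees its children and itself;
\item the \emph{path} $\Pa$ on $\mathbb N$, in which $i$ sees only $i+1$.
\end{itemize}
The depth of a node $s$ is its length $|s|$. The path embeds in $\Tr$, and $s\mapsto(s,|s|)$ embeds $\Tr$ in $\Trr\times\Pa$. So a Horn class that contains $\Tr$ contains $\Pa$, and one that contains $\Trr$ and $\Pa$ contains $\Tr$. It follows that each Horn class has exactly one of the five types below.

\begin{theorem}\label{thm.main}
Fix a Horn class $\C$. For both \MLMS\ and \MLMSF, satisfiability over $\C$ is complete for the following class.
\begin{center}\upshape
\begin{tabular}{|c|l|c|c|}
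\hline
Type & Condition & Increasing domains & Constant domains\\
\hline
I & $\Tr\in\C$ & \PSPACE & \PSPACE\\
II & $\Tr\notin\C$, $\Trr\in\C$ & \NEXP & \NEXP\\
III & $\Tr\notin\C$, $\Pa\in\C$ & \NEEXP & $\Pi^0_1$\\
IV & $\Trr,\Pa\notin\C$, unbounded depth & $\Pi^0_1$ & $\Pi^0_1$\\
V & bounded depth & \NP & (no claim)\\
\hline
\end{tabular}
\end{center}
\end{theorem}

\begin{example}
The class of all frames has type I. Each of the conditions $uRu$ and $uRv\to vRv$ gives type II. Each of $uRv\land uRv'\to v=v'$ and $uRv\land uRv'\land v'Rz\to vRz$ gives type III. The transitive frames, the symmetric frames, the Euclidean frames and the strict partial orders are classes of type IV.
\end{example}

If no clause has head $\bot$, then $\C$ contains the reflexive point and has unbounded depth. For a class of unbounded depth the type can be computed from the clauses. Indeed, clauses in $k$ variables need only be checked on subframes with at most $k$ points. For the three test frames these are the forests, the reflexive forests and the disjoint unions of paths of that size.

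\section{Horn classes}\label{sec.horn}

We now derive a concrete property of $\C$ from the absence of a test frame. We repeatedly use the following observation. Suppose the body of a clause of $\C$ holds in some frame under a valuation $g$, and $f$ is a homomorphism from a subframe containing the values of $g$ to a frame in $\C$. Then the body holds under $f\circ g$, and hence so does the head.

\begin{definition}
$\C$ \emph{links $i$ to $j$ at length $L$}, where $i,j\leq L$, if $w_iRw_j$ holds for every walk $w_0\dots w_L$ in every frame of $\C$.
\end{definition}

\begin{lemma}\label{lem.II}
A class of type II links some $i$ to itself, at some length.
\end{lemma}
\begin{proof}
Some clause fails in $\Tr$ under a valuation $g$. Its body also holds in $\Trr$ under $g$, so its head holds there. Hence the head is $uRv$ with $g(u)=g(v)$. Let $L$ bound the depths of the values of $g$. Given a walk $w_0\dots w_L$, the map $s\mapsto w_{|s|}$ is a homomorphism on the nodes of $\Tr$ of depth at most $L$. So $w_iRw_i$ for $i=|g(u)|$.
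\end{proof}

\begin{lemma}\label{lem.III}
For a class $\C$ of type III there are numbers $d\leq L$ such that the following holds for every $H$. Suppose $\Ser_{H+L}$ holds at a world $r$ of a frame in $\C$, and $w\in R^d(r)$. Then, for each $j\leq H$, every world in $R^j(w)$ has exactly $R^{j+1}(w)$ as its set of successors.
\end{lemma}
\begin{proof}
Some clause fails in $\Tr$ under a valuation $g$. Depth is a homomorphism from $\Tr$ to $\Pa\in\C$, so there are two possibilities.
\begin{itemize}
\item The head is $uRv$, where $|g(v)|=|g(u)|+1$ and $g(v)$ is not a child of $g(u)$. Put $s=g(u)$ and $t=g(v)$.
\item The head is $u=v$, where $g(u)\neq g(v)$ have the same depth. Put $s=g(u)$ and let $t$ be a child of $g(v)$.
\end{itemize}
Let $L$ bound the depths of $t$ and of the values of $g$. In both cases, every homomorphism $f$ from the nodes of depth at most $L$ to a frame in $\C$ satisfies $f(s)Rf(t)$. Moreover, $s$ and the parent of $t$ are distinct nodes of the same depth. This depth is positive; call it $d+1$.

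We use induction on $j$, the case $j=0$ being trivial. Assume the claim for some $j<H$ and choose $z\in R^j(w)$. Its set of successors is $R^{j+1}(w)$. It therefore suffices to show that $zRa$, $zRb$ and $bRc$ imply $aRc$.

Let $z_0\dots z_d=z$ be the last $d$ steps of a walk of length $d+j$ from $r$ to $z$. Let $f$ send all nodes of depth $e\leq d$ to $z_e$, the node $s$ to $a$, the other nodes of depth $d+1$ to $b$, and $t$ to $c$. In order of depth, send every remaining node of depth at most $L$ to some successor of the image of its parent. Such a successor exists, because nodes of depth $e$ are sent into $R^{j+e}(r)$. Then $f$ is a homomorphism, so $aRc$.
\end{proof}

\begin{lemma}\label{lem.IV}
A class of type IV links some $i$ to some $j\notin\{i,i+1\}$, at some length.
\end{lemma}
\begin{proof}
First observe:
\begin{quote}
$(*)$ If there are $a<b\leq L$ such that $w_a=w_b$ for all walks of length $L$ in $\C$, then we are done, because $\C$ links $a$ to $b+1$ at length $L+1$.
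\end{quote}
Some clause fails in $\Pa$ under a valuation with values in some $\{0,\dots,L\}$. Walks of length $L$ are homomorphisms defined on this subframe. They exist in $\C$, so the head is not $\bot$. If the head is an equality, $(*)$ applies. Otherwise $\C$ links some $i$ to some $j\neq i+1$ at length $L$, and only the case $j=i$ remains.

In that case take a clause that fails in $\Trr$ under a valuation $g$, whose values have depth at most $N$. On every walk $w_0\dots w_{L+N}$ in $\C$, the worlds $w_i,\dots,w_{i+N}$ are reflexive. For nodes $p$ and $z$, let $\pi_p(z)$ be the length of their longest common prefix. Passing from $z$ to a child increases $\pi_p(z)$ by $0$ or $1$. So for each $p$ the map
$$z\mapsto w_{i+\pi_p(z)}$$
is a homomorphism on the nodes of $\Trr$ of depth at most $N$. Again the head is not $\bot$. Let $s$ and $t$ be the values of its first and second argument.

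If the head is an equality, then $s\neq t$, and by symmetry we may assume that $t$ is not a prefix of $s$. Then $\pi_t(s)<\pi_t(t)$ and $(*)$ applies. Otherwise $t$ is neither $s$ nor a child of $s$, and $\C$ links $i+\pi_p(s)$ to $i+\pi_p(t)$ for every $p$. If $s$ is not a prefix of $t$, take $p=s$, so that $\pi_p(t)<\pi_p(s)$. If $s$ is a prefix of $t$, take $p=t$, so that $\pi_p(t)\geq\pi_p(s)+2$.
\end{proof}

\section{Upper bounds}\label{sec.upper}

Throughout this section, $\phi$ is an \MLMSF-formula in PNF and $n=|\phi|$. A parameter counts as one symbol.

\subsection{Types I and II}

We use tableaux in the manner of \cite{Wang17}. For constant domains we fix a pool of objects in advance, as in \cite{PRW18}. To handle equality, we let different elements of the pool stand for different objects along each branch.

\begin{definition}
A \emph{tableau} for $\phi$ consists of a model on a finite rooted tree, possibly with loops at some nodes, and a set $\Gamma_s$ for each node $s$. The members of $\Gamma_s$ are PNF formulas with parameters from $D_s$ and no free variables. The label of the root contains some $\phi[\bar a]$, and for every $s$:
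\begin{itemize}
\item[(T1)] the literals in $\Gamma_s$ are true in $\A_s$;
\item[(T2)] $\Gamma_s$ contains both conjuncts of each of its conjunctions, and a disjunct of each of its disjunctions;
\item[(T3)] if $\exists x\Box\psi\in\Gamma_s$, there is $a\in D_s$ such that $\psi[a/x]\in\Gamma_t$ for all successors $t$ of $s$, including $s$ itself if it has a loop;
\item[(T4)] if $\forall x\Diamond\psi\in\Gamma_s$ and $a\in D_s$, then $\psi[a/x]\in\Gamma_t$ for some child $t$ of $s$.
\end{itemize}
\end{definition}

By induction on formulas, every member of $\Gamma_s$ is true at $s$. So a tableau is a model of $\phi$.

\begin{lemma}\label{lem.tab}
Let $\mathfrak S\in\{\Tr,\Trr\}$ belong to the Horn class $\C$. Put $g=n$ if $\mathfrak S=\Tr$ and $g=n^{n+1}$ otherwise, and put $m=(n+1)(ng+2)$. If $\phi$ is satisfiable over $\C$, then it has a tableau of height at most $n$ whose frame is in $\C$, and in which each node $s$ has $|\Gamma_s|\leq g$, $D_s\subseteq\{1,\dots,m\}$ and at most $gm$ children. There are no loops if $\mathfrak S=\Tr$. If $\phi$ is satisfiable over $\C$ with a constant domain, the tableau can be chosen with a constant domain.
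\end{lemma}
\begin{proof}
Let $\phi$ be satisfied at a world $r$ of a model $\M$ on $F\in\C$. The \emph{pool} $N$ of \emph{names} is $\{1,\dots,m\}$ in the increasing domain case. In the case of a constant domain $D$, it is $\{1,\dots,\min(m,|D|)\}$.

We build the tree from the root. Each node $s$ starts with a world $f(s)$ of $\M$, a partial injection $\iota$ from $N$ to $D_{f(s)}$, and a set $\Theta_s$ of formulas. These formulas have parameters in $\mathrm{dom}(\iota)$, and they are true at $f(s)$ when the parameters are read through $\iota$. To \emph{name} an object is to extend $\iota$ by one pair, if necessary, so that the object is in its range. The root starts with the world $r$, with names for the values of the free variables of $\phi$ and for an arbitrary object of $D_r$, and with the corresponding instance of $\phi$ as its only formula.

\emph{Processing a node.} Give $s$ a loop iff $\mathfrak S=\Trr$ and $f(s)$ is reflexive. Expand $\Theta_s$ to $\Gamma_s$ by treating each formula once, as follows.
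\begin{itemize}
\item For a conjunction add both conjuncts. For a disjunction add a true disjunct.
\item For a literal, name the values at $f(s)$ of all its subterms.
\item For $\exists x\Box\psi$, choose a witness at $f(s)$ and name it, say by $a$. Call $\psi[a/x]$ a \emph{promise} of $s$. If $s$ has a loop, add the promise to $\Gamma_s$.
\end{itemize}
All formulas added are true at $f(s)$, and all promises are true at the successors of $f(s)$. Let $\iota_s$ be the resulting injection. Put $D_s=\mathrm{dom}(\iota_s)$ in the increasing case and $D_s=N$ in the constant case. On $\mathrm{dom}(\iota_s)$, define $\A_s$ by pulling back along $\iota_s$ the predicates of $\A_{f(s)}$ and those function values that have names. Complete the definition arbitrarily. Since $\iota_s$ is injective and the values of all relevant subterms have names, (T1) holds, also for equalities and their negations.

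Create a child $t$ for each $\forall x\Diamond\psi\in\Gamma_s$ and each $a\in D_s$. It starts with the injection $\iota_s$. In the constant case $a$ may lie outside $\mathrm{dom}(\iota_s)$. We then extend the injection, for this child only, by sending $a$ to an object outside its range. Such an object exists because $|\mathrm{dom}(\iota_s)|<|N|\leq|D|$. Let $f(t)$ be a successor of $f(s)$ at which $\psi[a/x]$ is true, and let $\Theta_t$ consist of $\psi[a/x]$ and the promises of $s$. This secures (T2)--(T4).

\emph{Bounds.} The maximal modal depth of the formulas decreases from parent to child, so the height is at most $n$.

Suppose $\mathfrak S=\Tr$. Then $\Gamma_s$ consists of subformulas of members of $\Theta_s$ that are not in the scope of a bundle. Those that begin with a bundle have pairwise disjoint occurrences, and $\Theta_t$ contains at most one shorter formula for each of them. So the total length of $\Theta_s$ never exceeds $n$, and $|\Gamma_s|\leq n$.

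Suppose $\mathfrak S=\Trr$. Each member of $\Theta_s$ produces at most $n$ members of $\Gamma_s$, namely at most one for each of its subformula occurrences. Also $|\Theta_t|\leq|\Gamma_s|$. So $|\Gamma_s|\leq n^{j+1}\leq g$ at depth $j$.

Along a branch we use at most $n+1$ names initially, and at most $ng+1$ further names per node. This makes at most $m$ in all. So a new name is available when needed if $|N|=m$. It is also available if $|N|=|D|<m$, since a partial injection from $N$ to $D$ that misses an object is not total.

\emph{The frame.} Regard the tree as a set of nodes of $\Tr$ by numbering the children of each node. By our choice of loops, $s\mapsto(s,f(s))$ is an isomorphism from the frame of the tableau onto a subframe of $\mathfrak S\times F$. Hence that frame is in $\C$.
\end{proof}

\begin{theorem}\label{thm.up1}
With increasing or with constant domains, \MLMSF-satisfiability is in \PSPACE\ over a class of type I and in \NEXP\ over a class of type II.
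\end{theorem}
\begin{proof}
We search for a tableau as in Lemma~\ref{lem.tab}. Of the tables of $\A_s$ we guess only the at most $ng$ entries needed to check (T1), since any consistent set of entries extends to a structure. For constant domains we guess the domain once, at the start.

For type I, every finite tree without loops is in $\C$, so the frame needs no checking. We guess the tableau depth first. For each node on the current branch we store $D_s$, $\Gamma_s$, the witnesses for (T3), and a counter running over the requirements (T4). The height, $g$ and $m$ are polynomial in $n$, so Savitch's theorem applies.

For type II, the tableau has at most $(gm+1)^n=2^{O(n^2\log n)}$ nodes. We guess all of it and check (T1)--(T4) and the clauses of $\C$. As the clauses are fixed, this takes time polynomial in the size of the guess.
\end{proof}

\subsection{Types III and V}

In these classes we cannot in general unravel a model into a tree, because different worlds may have to share successors. However, we can avoid cycles, and this suffices for a form of selective filtration.

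\begin{lemma}\label{lem.sel}
Suppose $\M,r\vDash\phi[\bar a]$, and the worlds of $\M$ have ranks in $\{0,\dots,h\}$ that strictly increase along $R$. Then $\phi$ is satisfied in an increasing domain model, on a subframe of the frame of $\M$, with at most $(n+1)^{(2h+7)^{h+1}}$ worlds and at most as many objects.
\end{lemma}
\begin{proof}
Take a subformula occurrence of $\phi[\bar a]$ in the scope of at most $j$ bundles, and replace its free variables by elements of a non-empty set $B$. Call the result a \emph{$j$-instance over $B$}. There are at most $n|B|^j$ of these.

We define increasing sequences of sets $V_j$ of worlds and $B_j$ of objects. Let $V_{-1}=\{r\}$, and let $B_{-1}$ consist of $\bar a$ and an arbitrary object of $D_r$. At stage $j=0,\dots,h$, consider all pairs $(w,\chi)$ such that $w\in V_{j-1}$ has rank $j$ and $\chi$ is a $j$-instance over $B_{j-1}\cap D_w$ true at $w$.
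\begin{itemize}
\item First form $B_j$ from $B_{j-1}$. If $\chi$ is a literal, add the values at $w$ of its subterms. If $\chi=\exists x\Box\psi$, add a witness from $D_w$.
\item Then form $V_j$ from $V_{j-1}$. If $\chi=\forall x\Diamond\psi$, add for each $b\in B_j\cap D_w$ a successor of $w$ satisfying $\psi[b/x]$.
\end{itemize}
The worlds added at stage $j$ have rank greater than $j$. Hence every world of rank $j$ in $V_h$ is already in $V_{j-1}$.

Let $\M'$ be the following model on the subframe $V_h$. A world $w$ of rank $j$ gets the domain $D'_w=B_j\cap D_w$. This contains $B_{-1}$, since $w$ is reachable from $r$, and these domains increase along $R$. Predicates are restricted to $D'_w$. Function values are kept when they lie in $D'_w$, and are otherwise chosen arbitrarily in $D'_w$.

We claim that, for $w\in V_h$ of rank $j$, each $j$-instance over $B_{j-1}\cap D_w$ true at $w$ in $\M$ is true at $w$ in $\M'$. We use induction on the instance. For literals the claim follows from the choice of $B_j$, and the Boolean cases are immediate. For a bundle with body $\psi$, let $b\in D'_w$ and let $v\in V_h$ be a successor of $w$, of rank $j'>j$. Then $\psi[b/x]$ is a $j'$-instance over $B_{j'-1}\cap D_v$, so the induction hypothesis applies to it at $v$. The witnesses and successors chosen at stage $j$ now give the claim for both bundles. In particular $\M',r\vDash\phi[\bar a]$.

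Finally, suppose $s\geq n+1$ bounds $|V_{j-1}|$ and $|B_{j-1}|$. Stage $j$ considers at most $s^{h+2}$ pairs. So $|B_j|\leq s+s^{h+3}\leq s^{h+4}$ and $|V_j|\leq s+s^{2h+6}\leq s^{2h+7}$. The bound follows.
\end{proof}

\begin{theorem}\label{thm.up2}
With increasing domains, \MLMSF-satisfiability is in \NEEXP\ over a class of type III and in \NP\ over a class of type V.
\end{theorem}
\begin{proof}
Let $\C$ have type III and let $\phi$ be satisfied at $r$ in a model on $F\in\C$. The product of $F$ with the subframe $\{0,\dots,n\}$ of $\Pa$ is in $\C$. Give $(w,i)$ the structure $\A_w$ and the rank $i$. Formulas of modal depth at most $n-i$ have the same truth value at $(w,i)$ as at $w$, so $\phi$ is satisfied at $(r,0)$. Lemma~\ref{lem.sel}, with $h=n$, gives a model over $\C$ of size $2^{2^{O(n\log n)}}$. We can guess it, and check $\phi$ and the clauses, in doubly exponential time.

Let $\C$ have no walks longer than $h$, and rank each world by the length of the longest walk ending in it. Since $h$ is fixed, Lemma~\ref{lem.sel} gives polynomially many worlds and objects. Evaluating $\phi[\bar a]$ on a frame of $\C$ involves only $h$-instances, of which there are polynomially many. So we guess the frame, the domains, $\bar a$ and the table entries that these instances use, and verify the guess in polynomial time.
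\end{proof}

\section{Lower bounds}\label{sec.lower}

A \emph{tiling system} consists of a finite set of tiles, a tile $c_0$, and binary relations $\mathit{Hor}$ and $\mathit{Ver}$ on tiles. A \emph{tiling} of the $N\times N$ square assigns tiles to cells so that $(0,0)$ gets $c_0$, horizontally adjacent cells get a pair in $\mathit{Hor}$, and vertically adjacent cells get a pair in $\mathit{Ver}$. Given a tiling system and $k$ in unary, deciding whether a tiling exists is \NEXP-complete for $N=2^k$ and \NEEXP-complete for $N=2^{2^k}$, by the standard encoding of Turing machines (cf.\ \cite[Section 6.1]{BGG97}).

\subsection{Type II}

At a reflexive world, $\Box\exists x\Box\psi$ asks for one witness at the world itself and for another at the next world. By nesting this pattern we double the number of witnesses at each level without copying $\psi$.

\begin{theorem}\label{thm.low2}
Over a class of type II, \MLMS-satisfiability is \NEXP-hard, with increasing or with constant domains. Predicates of arity at most one suffice.
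\end{theorem}
\begin{proof}
By Lemma~\ref{lem.II}, $\C$ links some $e$ to itself at some length $L$. Given a tiling system and $k$, put $n=2k$ and identify the cells of the $2^k\times2^k$ square with their addresses in $\{0,1\}^n$. We use nullary predicates $q_0,\dots,q_n$, unary predicates $B_1,\dots,B_n$ for the bits of an address, and a unary predicate $T_c$ for each tile $c$.

Let $\theta(x,y)$ be a Boolean combination of atoms, of polynomial size, that says the following.
\begin{itemize}
\item If the address of $y$ is the right neighbour of that of $x$, then $T_cx\land T_{c'}y$ fails for all $(c,c')\notin\mathit{Hor}$.
\item If it is the upper neighbour, then $T_cx\land T_{c'}y$ fails for all $(c,c')\notin\mathit{Ver}$.
\item If $x$ has the address of $(0,0)$, then $T_cx$ fails for all $c\neq c_0$.
\end{itemize}
For a literal $\ell$ write $\far{\ell}$ for $\Box^{2n+2}\ell$. Define $G_n(x_n):=\bigvee_c\far{T_cx_n}$. For $i<n$ define $G_i(x_i):=\Box\exists x_{i+1}\Box\beta_i$, where $\beta_i(x_i,x_{i+1})$ is the conjunction of
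\begin{align}
&\bigwedge_{1\leq j\leq i}\Big(\big(\far{B_jx_i}\land\far{B_jx_{i+1}}\big)\lor\big(\far{\neg B_jx_i}\land\far{\neg B_jx_{i+1}}\big)\Big),\label{eq.copy}\\
&\big(q_i\to\far{\neg B_{i+1}x_{i+1}}\big)\land\big(q_{i+1}\to\far{B_{i+1}x_{i+1}}\big),\label{eq.bit}\\
&\Box\big(q_{i+1}\to G_{i+1}(x_{i+1})\big).\label{eq.next}
\end{align}
Finally let
$$\chi:=\Diamond^e\Big(G_0(x_0)\land q_0\land\Diamond^2\big(q_1\land\Diamond^2(\cdots\Diamond^2(q_n\land\Diamond^L\top\land\forall x\Diamond\forall y\Diamond\theta)\cdots)\big)\Big).$$
Since $G_{i+1}$ occurs only once in $G_i$, the formula $\chi$ has polynomial size.

\emph{From a tiling to a model.} Take the reflexive closure of $\Pa$, which is in $\C$ as a subframe of $\Trr$. Use the constant domain $\{0,1\}^n$. At every world interpret $B_j$ by the $j$-th bit and $T_c$ by the tiling. Let $q_i$ hold only at the world $2i$. Then $\far\ell$ is equivalent to $\ell$, and $\theta$ holds of all pairs.

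We show by downward induction on $i$ that $G_i[a]$ holds at $2i$ for every $a$. This is clear for $i=n$. For $i<n$, conjunct \eqref{eq.next} holds everywhere by the induction hypothesis. At the world $2i$ choose a witness that agrees with $a$ on the first $i$ bits and has $0$ as its next bit. This works because $q_{i+1}$ fails at $2i$ and $2i+1$. At the world $2i+1$ choose one with $1$ as its next bit. This works because $q_i$ fails at $2i+1$ and $2i+2$. It follows that $\chi$ holds at $0$.

\emph{From a model to a tiling.} Let $\chi$ be satisfied in an increasing domain model over $\C$. We obtain a walk $w_0\dots w_{2n}$ with $q_i$ true at $w_{2i}$, with $G_0$ true of some object at $w_0$, and with $\forall x\Diamond\forall y\Diamond\theta$ true at $w_{2n}$. This walk extends $e$ steps backwards and $L$ steps forwards, so every $w_j$ is reflexive.

Call a literal with parameters \emph{settled} if it holds throughout the non-empty set $R^2(w_{2n})$. A literal and its negation cannot both be settled. If $\far\ell$ holds at some $w_j$, then $\ell$ is settled, because reflexivity gives $R^2(w_{2n})\subseteq R^{2n+2}(w_j)$. Say that $a$ \emph{has the prefix} $b_1\dots b_i$ if, for each $j\leq i$, the literal $B_ja$ is settled when $b_j=1$ and $\neg B_ja$ is settled when $b_j=0$.

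We claim that each word in $\{0,1\}^i$ is the prefix of some $a\in D_{w_{2i}}$ with $G_i[a]$ true at $w_{2i}$. This holds for $i=0$. Given such an $a$, with $i<n$, and a bit $b$, the formula $\exists x_{i+1}\Box\beta_i(a,x_{i+1})$ holds at $w_{2i+b}$. Let $a'$ be a witness. Then $\beta_i[a,a']$ holds at $w_{2i+b}$ and $w_{2i+b+1}$, that is, at the two worlds $w_{2i+1}$ and $w_{2i+2b}$. By \eqref{eq.copy}, $a'$ inherits the given prefix of $a$. By \eqref{eq.bit} at $w_{2i+2b}$, its next bit is $b$. By \eqref{eq.next} at $w_{2i+1}$, $G_{i+1}[a']$ holds at $w_{2i+2}$. This proves the claim.

So for each cell we can choose an object $a\in D_{w_{2n}}$ with its address, and a tile $c$ with $T_ca$ settled. For any two chosen objects $a$ and $a'$, some world of $R^2(w_{2n})$ satisfies $\theta[a,a']$, and all settled literals are true there. Hence the chosen tiles form a tiling.
\end{proof}

\subsection{Type III}

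For an \MLMS-formula $\chi$, let $\chi^-$ be the first-order formula obtained by deleting the modalities. The next lemma is the easy direction of all the remaining reductions. A frame is \emph{serial} if every world has a successor.

\begin{lemma}\label{lem.erase}
If $\chi^-$ is satisfiable, then $\chi$ is satisfiable with a constant domain on every serial frame.
\end{lemma}
\begin{proof}
Put the same model $\A$ of $\chi^-$ at every world. By induction, any $\psi[\bar a]$ holds at any world iff $\A\vDash\psi^-[\bar a]$.
\end{proof}

By Lemma~\ref{lem.III}, a frame of type III contains layers in which all worlds have the same successors. Worlds on different branches can then talk about one first-order structure, although the quantifiers range over growing parts of it.

\begin{definition}
A \emph{staged list} is a finite non-empty list of pairs $(\forall\bar x\exists\bar y\,\theta,\,e)$. The first component is a relational first-order sentence without equality, with $\theta$ quantifier-free and $\bar x,\bar y$ possibly empty. The \emph{stage} $e\in\mathbb N$ is written in unary. Let $e^*$ be the largest stage. A \emph{staged model} is a structure $\B$ with non-empty subsets $A_0\subseteq\dots\subseteq A_{e^*+1}$ such that, for each pair in the list and each $\bar a$ in $A_e$, there is $\bar b$ in $A_{e+1}$ with $\B\vDash\theta[\bar a,\bar b]$.
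\end{definition}

The following translation reads all atoms at one fixed depth. A similar device is used for the bundle $\forall x\Box$ in \cite{PRW18}. There a formula makes the branches agree, whereas here the frame condition does.

\begin{lemma}\label{lem.staged}
Let $\C$ have type III. From a staged list one can compute in polynomial time an \MLMS-formula $\chi$ such that:
\begin{itemize}
\item[(a)] if the sentences of the list have a common model, then $\chi$ is satisfiable over $\C$ with a constant domain;
\item[(b)] if $\chi$ is satisfiable over $\C$ with increasing domains, then the list has a staged model;
\item[(c)] if $\chi$ is satisfiable over $\C$ with a constant domain, then the sentences have a common model.
\end{itemize}
\end{lemma}
\begin{proof}
Take $d$ and $L$ from Lemma~\ref{lem.III}. Let $\kappa\geq1$ bound the number of quantifiers in each sentence, and put $H=\kappa(e^*+1)+2$. Translate the pair $(\forall x_1\dots\forall x_k\exists y_1\dots\exists y_l\,\theta,\,e)$ as
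$$\Box^{\kappa e+1}\,\forall x_1\Diamond\cdots\forall x_k\Diamond\,\exists y_1\Box\cdots\exists y_l\Box\,\theta'.$$
Here $\theta'$ results from $\theta$ by replacing each atom $\gamma$ with $\Box^{H-p}\gamma$, where $p=\kappa e+1+k+l<H$. Let $\tau$ be the conjunction of the translations, and let $\chi:=\Ser_{H+L}\land\Diamond^d\tau$. Part (a) follows from Lemma~\ref{lem.erase}, applied to $\Pa$.

For (b), let $\chi$ hold at $r$ and let $\tau$ hold at $w\in R^d(r)$. For $j\leq H$, put $W_j=R^j(w)$ and $E_j=\bigcup_{u\in W_j}D_u$. These sets are non-empty. By Lemma~\ref{lem.III}, every world of $W_j$ sees every world of $W_{j+1}$. Hence
$$E_j\subseteq D_u\subseteq E_{j+1}\qquad\text{for } j<H \text{ and } u\in W_{j+1}.$$
Let $\B$ have the universe $E_{H-1}$, and let an atom with parameters be true in $\B$ iff it holds throughout $W_H$. For $u\in W_p$ we have $R^{H-p}(u)=W_H$. So, for parameters in $D_u$, the formula $\theta'$ holds at $u$ iff $\theta$ holds in $\B$.

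Put $A_e=E_{\kappa e}$. Consider a pair of stage $e$ and a tuple $\bar a$ in $A_e$. Start at a world of $W_{\kappa e+1}$ and follow the bundles of the translation. Each is evaluated at a world $u$ in one of $W_{\kappa e+1},\dots,W_{\kappa(e+1)}$, so $A_e\subseteq D_u\subseteq A_{e+1}$. At $\forall x_i\Diamond$, use $a_i$ and move to the successor provided. At $\exists y_i\Box$, take a witness $b_i$ and move to any successor. We arrive at a world of $W_p$ that satisfies $\theta'[\bar a,\bar b]$, with $\bar b$ in $A_{e+1}$. This proves (b). With a constant domain, every $A_e$ is the whole universe of $\B$, which proves (c).
\end{proof}

\begin{theorem}\label{thm.low3}
Over a class of type III, \MLMS-satisfiability with increasing domains is \NEEXP-hard.
\end{theorem}
\begin{proof}
Given a tiling system and $k$, put $N_i=2^{2^i}$. We build the numbers below $N_k$ by the familiar method of repeated squaring. For $i\leq k$, the unary predicates $U_i$, $Z_i$ and $M_i$ are intended to denote $\{0,\dots,N_i-1\}$, $\{0\}$ and $\{N_i-1\}$, and $S_i$ is intended to denote the successor relation on $U_i$. For $i<k$, the atom $F_ixyz$ is intended to mean that $x,y<N_i$ and $z=xN_i+y$.

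At stage $0$ we put the sentence $\exists x\exists y(U_0x\land U_0y\land Z_0x\land M_0y\land S_0xy)$. At stage $i+1$, for $i<k$, we put
$$\forall x\forall y\exists z\,(U_ix\land U_iy\to U_{i+1}z\land F_ixyz).$$
At stage $k+1$ we put the universal closures of the following formulas, for all $i<k$:
\begin{align*}
&F_ixyz\land Z_ix\land Z_iy\to Z_{i+1}z,\\
&F_ixyz\land M_ix\land M_iy\to M_{i+1}z,\\
&F_ixyz\land F_ixy'z'\land S_iyy'\to S_{i+1}zz',\\
&F_ixyz\land F_ix'y'z'\land S_ixx'\land M_iy\land Z_iy'\to S_{i+1}zz'.
\end{align*}
At the same stage, with a binary predicate $T_c$ for each tile $c$, we put the universal closures of
\begin{align*}
&\text{``$T_cxy$ holds for exactly one $c$''},\qquad Z_kx\to T_{c_0}xx,\\
&S_kxx'\to\bigvee_{(c,c')\in\mathit{Hor}}(T_cxy\land T_{c'}x'y),\qquad
S_kyy'\to\bigvee_{(c,c')\in\mathit{Ver}}(T_cxy\land T_{c'}xy').
\end{align*}
A tiling of the $N_k\times N_k$ square, with the intended interpretations, gives a common model of these sentences on $\{0,\dots,N_k-1\}$.

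Conversely, take a staged model. By induction on $i\leq k$ we choose elements $a^i_p\in A_{i+1}$, for $p<N_i$, not necessarily distinct. All of them will satisfy $U_i$, the first $Z_i$, the last $M_i$, and consecutive ones $S_i$. Stage $0$ provides them for $i=0$. Given those for $i$, stage $i+1$ provides an element $a^{i+1}_{pN_i+q}\in A_{i+2}$ that satisfies $U_{i+1}$ and $F_i(a^i_p,a^i_q,\cdot)$. All these elements lie in $A_{k+1}$, so the four implications above give the remaining properties. Assigning to $(p,q)$ the unique $c$ with $T_c(a^k_p,a^k_q)$ now yields a tiling.

By Lemma~\ref{lem.staged}(a) and (b), the formula $\chi$ computed from this list is satisfiable over $\C$ iff a tiling exists.
\end{proof}

\section{Undecidability}\label{sec.undec}

We use the theorem of Kalm\'ar and Sur\'anyi that satisfiability is $\Pi^0_1$-complete for first-order sentences
$$\alpha=\forall x_1\dots\forall x_k\exists y\,\theta,$$
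where $k$ is arbitrary and $\theta$ is quantifier-free, with one binary predicate $P$ and without equality or function symbols \cite[Chapter 3]{BGG97}. We take $\theta$ to be built from literals by $\land$ and $\lor$.

\begin{theorem}\label{thm.und3}
Over a class of type III, \MLMS-satisfiability with constant domains is $\Pi^0_1$-hard.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem.staged}(a) and (c) to the list with the single pair $(\alpha,0)$.
\end{proof}

For type IV we prove more than Theorem~\ref{thm.main} requires. The first case of the proof extends the S5 translation of \cite{Wang17}. The second builds a generic chain, as in forcing.

\begin{theorem}\label{thm.und4}
Let $\C'$ be any class of frames that contains a serial frame and is included in a Horn class $\C$ of type IV. Then \MLMS-satisfiability over $\C'$ is $\Pi^0_1$-hard, with increasing or with constant domains. One binary predicate suffices.
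\end{theorem}
\begin{proof}
By Lemma~\ref{lem.IV}, $\C$ links some $i$ to some $j\notin\{i,i+1\}$ at some length $L$. We compute from $\alpha$ a formula $\chi$ such that $\chi^-$ is equivalent to $\alpha$. By Lemma~\ref{lem.erase}, it then suffices to find a model of $\alpha$ whenever $\chi$ holds at a world $r$ of an increasing domain model over $\C$.

\emph{Case $j<i$.} Let $\Delta$ stand for the string $\Diamond^{i-j-1}\Box$, and put
$$\chi:=\Ser_L\land\Diamond^j\,(\forall x_1\Diamond\Delta)\cdots(\forall x_k\Diamond\Delta)(\exists y\Box\Delta)\,\theta.$$
Let $w\in R^j(r)$ satisfy the formula after $\Diamond^j$. Each $v\in R^{i-j}(w)$ ends a walk of length $i$ from $r$ that has $w$ in position $j$. By $\Ser_L$ this walk extends to length $L$, so $vRw$. Consequently, if $\psi$ has its parameters in $D_w$ and $\Delta\psi$ holds at some successor of $w$, then $\psi$ holds at $w$.

So if $\forall x\Diamond\Delta\psi$ holds at $w$, then $\psi[a/x]$ holds at $w$ for all $a\in D_w$. If $\exists y\Box\Delta\psi$ holds at $w$, then $\psi[b/y]$ holds at $w$ for some $b\in D_w$, because $w$ has a successor. Applying these facts along the prefix gives $\A_w\vDash\alpha$.

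\emph{Case $j\geq i+2$.} Every walk of length at least $L$ can be shortened without changing its endpoints. Hence $\boxplus\psi:=\bigwedge_{l<L}\Box^l\psi$ holds at $u$ iff $\psi$ holds at all worlds reachable from $u$, including $u$. Let $\theta^\boxplus$ result from $\theta$ by replacing each literal $\ell$ with $\boxplus\ell$. Once true of a tuple, $\theta^\boxplus$ stays true of it along $R$. Put
$$\chi:=\boxplus\big(\Diamond\top\land\forall x_1\Diamond\cdots\forall x_k\Diamond\,\exists y\Box\,\theta^\boxplus\big).$$
Following the bundles gives:
\begin{quote}
$(**)$ If $u$ is reachable from $r$ and $\bar a\in D_u^k$, then there are a world $u'$ reachable from $u$ and $b\in D_{u'}$ such that $\theta^\boxplus[\bar a,b]$ holds at $u'$.
\end{quote}
We define worlds $u_0,u_1,\dots$, each reachable from the previous one, and finite sets $A_0\subseteq A_1\subseteq\cdots$ with $A_n\subseteq D_{u_n}$. Start with $u_0=r$ and a singleton $A_0$. Given $u_n$ and $A_n$, apply $(**)$ successively to all tuples in $A_n^k$, each time continuing from the world just reached. Let $u_{n+1}$ be the last world reached, and let $A_{n+1}$ consist of $A_n$ and the witnesses found. Then for each $\bar a\in A_n^k$ there is $b\in A_{n+1}$ such that $\theta^\boxplus[\bar a,b]$ holds at $u_{n+1}$.

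Let $\B$ have the universe $\bigcup_nA_n$. Make $Pab$ true in $\B$ iff $\boxplus Pab$ holds at $u_n$ for some $n$ with $a,b\in A_n$. If $\boxplus\neg Pab$ holds at some $u_n$, then $Pab$ is false in $\B$, since otherwise $Pab$ and $\neg Pab$ would both hold at a later world of the chain. Thus, for a literal $\ell$ with parameters in $A_n$, truth of $\boxplus\ell$ at $u_n$ implies $\B\vDash\ell$. As $\theta$ is positive in its literals, the same implication holds for $\theta^\boxplus$ and $\theta$. Hence $\B\vDash\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
The upper bounds in the decidable cases are Theorems~\ref{thm.up1} and~\ref{thm.up2}. All the problems are in $\Pi^0_1$, because the standard translation reduces them to satisfiability in two-sorted first-order logic.

With nullary predicates, \MLMS\ contains propositional modal logic. This gives \NP-hardness for type V. It also gives \PSPACE-hardness for type I by Ladner's theorem \cite{Ladner77}, since every satisfiable propositional modal formula is satisfiable on a finite tree. Theorems~\ref{thm.low2}, \ref{thm.low3} and~\ref{thm.und3} cover types II and III. By compactness, a class of type IV contains a frame with an infinite walk. The subframe on the worlds of that walk is serial, so Theorem~\ref{thm.und4} applies with $\C'=\C$.
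\end{proof}

We can now return to the frame classes used for knowledge and belief. The \emph{modal cube} consists of the fifteen classes obtained by combining seriality, reflexivity, symmetry, transitivity and Euclideanness.

\begin{corollary}\label{cor.cube}
For \MLMS\ and for \MLMSF, with increasing or with constant domains, satisfiability is \PSPACE-complete over all frames (K) and over serial frames (D), and \NEXP-complete over reflexive frames (T). It is $\Pi^0_1$-complete over the other twelve classes of the modal cube.
\end{corollary}
\begin{proof}
K has type I and T has type II. A formula $\phi$ is satisfiable over serial frames iff $\phi\land\Ser_{|\phi|}$ is satisfiable over all frames, as one sees by adding loops at the worlds without successors. Hardness for D follows from Ladner's theorem, which covers all logics between K and S4 \cite{Ladner77}. Each remaining class is defined by a first-order sentence and contains the reflexive point. It is also included in the symmetric, the transitive or the Euclidean frames. These three conditions fail in both $\Pa$ and $\Trr$, so Theorem~\ref{thm.und4} applies.
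\end{proof}

Theorem~\ref{thm.und4} likewise gives undecidability over the frames for S4.2 and S4.3.

\begin{corollary}
In each case covered by Theorem~\ref{thm.main}, satisfiability is decidable iff every satisfiable formula has a model of the same kind with finitely many worlds and objects.
\end{corollary}
\begin{proof}
Lemmas~\ref{lem.tab} and~\ref{lem.sel} produce finite models in the decidable cases. Conversely, the finite model property makes satisfiability recursively enumerable, and satisfiability is always in $\Pi^0_1$.
\end{proof}

\section{Future work}\label{sec.future}

The entry missing from Theorem~\ref{thm.main} needs a finer criterion than our test frames. Over frames with empty accessibility relation, satisfiability with constant domains is in \NP. On the other hand, consider the frames in which each world has at most one successor and no walk has length four. With constant domains, $\Diamond^3\top\land\forall x\Diamond\exists y\Box\forall z\Diamond\theta$ is satisfiable over them iff $\forall x\exists y\forall z\,\theta$ is satisfiable, for quantifier-free $\theta$. The latter problem is undecidable \cite[Chapter 3]{BGG97}. We do not know where the boundary lies among the classes of bounded depth.

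Our function symbols are non-rigid, and this restriction cannot simply be dropped. With rigid unary function symbols, a formula $\forall x\Diamond(t(x)\approx t'(x))$ imposes an identity on the current domain, so the word problem for monoids is expressible. Rigid functions without equality deserve a separate study.

Finally, one may ask for a similar classification with several agents, each with its own Horn condition, and for the combinations of bundles studied in \cite{LPRW23,JP25}.

\end{document}
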